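# SPENDING DISTORTION: CONSTANT-FACTOR TIED READOUTS FOR EVERY FINITE LABEL METRIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Geometric Prior Bottleneck (GPB) assigns an anchor to each label and predicts the label whose anchor is nearest to the posterior mean. Suppose errors cost $d^p$, where $d$ is a metric on $K$ labels and $p\in\{1,2\}$. The natural design makes squared anchor distances follow this loss. In the strong-compression limit, the tied readout then attains the Bayes risk up to the distortion of the anchors, which is $\Theta(\log^pK)$ in the worst case. We show that less faithful anchors can give a better guarantee. For every finite metric and every $k\ge1$, we construct anchors of distortion $O(k^pK^{1/k})$ whose limiting readout is within a factor $O(k^p)$ of the Bayes risk on every distribution. A constant factor is therefore always attainable. An expander gives a matching lower bound: under a distortion budget $A\ge\log^3K$, the best worst-case factor is $\Theta((1+\log K/\log A)^p)$. For sufficiently strong compression, both bounds extend to population optima of the GPB objective with an unrestricted mean and any posterior covariance. For $p=1$, the upper bound extends down to any prescribed positive compression weight, with constants depending on that weight.

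## 1 INTRODUCTION

An anchor geometry serves two purposes: it records which labels are similar, and it determines what is predicted when the label is uncertain. Metric-guided prototype methods pursue the second through the first, arranging anchors so that their distances reflect the cost of confusing the labels (Weinberger & Chapelle, 2008; Sainte Fare Garnot & Landrieu, 2021).

GPB (Anonymous, 2026) makes this relationship precise. It declares the anchors as the means of a label-conditional Gaussian reference and reuses them in the prediction head. Strong compression sends the posterior mean to the conditional expectation of the anchor. The tied readout is then Bayes-optimal in two cases: an orthogonal frame under zero–one loss, and an isometric axis under squared loss. The framework also allows bi-Lipschitz embeddings of a label metric, and its authors single out anchors that reflect class similarity as the main direction left open.

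Neither guarantee covers a general label metric. Orthogonal anchors return the most probable label, which can cost order $K$ times the Bayes risk: take $K-1$ nearly identical labels and one distant label that is slightly more probable than each. Distance-preserving anchors do better. The embedding theorem of Bourgain (1985) gives a factor $O(\log^pK)$ for the loss $d^p$. This is the best bound we know of for tied readouts on arbitrary metrics. It cannot be improved by lowering the distortion, because Bourgain's theorem is tight on expanders (Linial et al., 1995).

We pass this barrier by choosing the distortion deliberately. Our anchors supply each ball of labels with a nearby *gate*. Along the direction from the gate to any distant anchor, the whole ball advances only a small fraction of the way. A posterior concentrated on the ball therefore cannot be decoded to a distant label.

Our contributions, all at the population level, are:

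1. a lower bound on the tied readout of any declared geometry of bounded distortion under strong compression (Theorem 2.1);
2. a construction that matches it for every budget $A\ge\log^3K$, and gives a constant factor at distortion $K^{\delta}$ for any fixed $\delta>0$ and large $K$ (Theorem 2.2, Corollary 2.3);
3. a transfer of the guarantee to finite compression weights above stated thresholds (Theorem 2.4);
4. an elementary construction, without distortion control, that attains the factor 16 for $p=1$ in the strong-compression limit (Proposition 3.1).

Appendix A.1 lists notation, Appendix A.2 contains the proofs, and Appendix A.3 discusses earlier work.

## 2 METHOD

### 2.1 Limitations of distance-preserving anchors

Let $(\mathcal Y,d)$ be a metric space of $K\ge2$ labels, with closed balls $B(v,r)$, and fix $p\in\{1,2\}$. An anchor map $y\mapsto m_y$ into Euclidean space has *distortion at most* $A$ if, for some $\lambda>0$,

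$$\lambda\, d(y,y')^p\le\|m_y-m_{y'}\|^2\le A\lambda\, d(y,y')^p\qquad\text{for all }y,y'.\tag{1}$$

This is the label-metric condition of Anonymous (2026, Eq. (6)), with $d_Y=d^{p/2}$ and $A=(\rho_{\max}/\rho_{\min})^2$. Write $\Delta$ and $\bar\Delta$ for the smallest and largest distances between distinct anchors.

Given a mean function $\mu(x)$, the *tied readout* $\hat y(x)$ is a label whose anchor is nearest to $\mu(x)$. Our results hold under every tie-breaking rule. Its risk and the Bayes risk are

$$\mathcal R(\mu)=\mathbb E\,d(\hat y(X),Y)^p,\qquad \mathcal R^\star=\mathbb E\min_{v}\mathbb E[d(v,Y)^p\mid X].$$

With unit prior variance and uniform score priors, GPB minimizes

$$\mathbb E\Big[-\log\frac{e^{-\|Z-m_Y\|^2/2}}{\sum_ye^{-\|Z-m_y\|^2/2}}+\beta\,\mathrm{KL}\big(\mathcal N(\mu(X),\Sigma(X))\,\|\,\mathcal N(m_Y,I)\big)\Big],\tag{2}$$

where $Z\sim\mathcal N(\mu(X),\Sigma(X))$. Call a model *mean-optimal* if $\mu(x)$ minimizes the conditional objective at the given $\Sigma(x)$ for almost every $x$. When the mean function is unrestricted, every population optimum is mean-optimal, whether the covariance is fixed or learned.

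As $\beta\to\infty$, the optimal mean tends to $\bar m(x)=\mathbb E[m_Y\mid X=x]$. Define the *readout factor* $\Gamma(m)$ as the least $\Gamma$ such that $\mathcal R(\bar m)\le\Gamma\mathcal R^\star$ for all distributions and tie-breaking rules. The anchor nearest to $\bar m(x)$ minimizes $\mathbb E[\|m_y-m_Y\|^2\mid X=x]$, so Eq. (1) gives the classical bound $\Gamma(m)\le A$. Our first result shows that small distortion also forces the factor to be large.

**Theorem 2.1** (Faithful anchors have a large readout factor). *There are absolute constants $c,C>0$ such that, for every sufficiently large $K$, some $K$-point metric has the following property. For $p\in\{1,2\}$ and every anchor map of distortion at most $A$, there is a distribution with $\mathcal R^\star>0$ on which*

$$\mathcal R(\mu)\ge c\Big(\frac{\log K}{\log(A\log K)}\Big)^p\mathcal R^\star.\tag{3}$$

*This holds for $\mu=\bar m$ and for every mean-optimal model with $\beta\ge C\sqrt A\log^3K$.*

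The hard posterior is a short random walk on an expander, mixed with a rare distant label. The walk's anchors average almost to the global centroid, so the rare label decides the prediction. The proof is invariant under rigid motions of the anchors, so training their orientation does not help.

### 2.2 Declaring gates in the conditional prior

**Theorem 2.2** (Distortion buys prediction accuracy). *There is an absolute constant $C$ with the following property. For every $K$-point metric, $p\in\{1,2\}$ and real $k\ge1$, there are anchors in $\mathbb R^{K-1}$ with*

$$d(y,y')^p\le\|m_y-m_{y'}\|^2\le Ck^pK^{1/k}\,d(y,y')^p\tag{4}$$

*such that, for every distribution and every mean function,*

$$\mathcal R(\mu)\le Ck^p\,\mathcal R^\star+90\,\mathbb E\|\mu(X)-\bar m(X)\|^2.\tag{5}$$

*In particular, $\Gamma(m)\le Ck^p$.*

Taking $k$ of order $\log K$ recovers Bourgain's distortion and the classical factor. Taking $k$ constant gives a constant factor. Together, the two theorems determine the trade-off.

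**Corollary 2.3** (Optimal trade-off). *For $p\in\{1,2\}$, all sufficiently large $K$ and all $A\ge\log^3K$,*

$$\sup_{|\mathcal Y|=K}\ \inf_{m:\ \text{distortion}\le A}\Gamma(m)=\Theta\Big(\Big(1+\frac{\log K}{\log A}\Big)^p\Big),\tag{6}$$

*with absolute implied constants.*

The construction has three steps. Fix $\varepsilon\in(0,1/10]$, with $\varepsilon=1/10$ for Theorem 2.2, and set

$$b=(42/\varepsilon)^2,\qquad L=12kb,\qquad r_s=b^s\quad(s\in\mathbb Z).$$

**Nets and weights.** Order the labels greedily: $y_1$ is arbitrary, and $y_j$ is farthest from $E_j=\{y_1,\dots,y_{j-1}\}$. Put $\rho_1=\infty$ and $\rho_j=d(y_j,E_j)$, a nonincreasing sequence. The sets $N_s=\{y_j:\rho_j>r_s\}$ are nested. Distinct points of $N_s$ are more than $r_s$ apart, and every label is within $r_s$ of $N_s$.

The *level* of $y$ is $\ell(y)=\sup\{s:y\in N_s\}$, which is infinite only for $y_1$. Set $w(y_1)=1$, and for the other labels define

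$$w(y)=\frac1{Lr_{\ell(y)}}\int_{3Lr_{\ell(y)}}^{4Lr_{\ell(y)}}H_y(r)\,dr,\qquad H_y(r)=\Big(\frac K{|B(y,r)|}\Big)^{1/k}.\tag{7}$$

Thus $1\le w\le K^{1/k}$, and labels that represent populous regions receive small weights.

**Feature sets.** At scale $s$, let $\omega$ consist of a uniformly random ordering of the labels and an independent radius $\varrho$, uniform on $[Lr_s,2Lr_s]$. Let $c_\omega(u)$ be the first label of $B(u,\varrho)$ in that ordering. Call $y$ *padded* if $c_\omega$ is constant on $B(y,4r_s)$. This event has probability $\theta_s(y)>0$, since it occurs whenever $y$ comes first.

Let $\Omega_s$ be the space of triples $(\omega,c,\zeta)$ with $c\in\mathcal Y$ and $\zeta\ge0$. Give it the product of the law of $\omega$, counting measure and Lebesgue measure. For $y\in N_s$, define

$$T_s(y)=\{(\omega,c_\omega(y),\zeta):\ y\text{ is padded},\ \zeta\le w(y)/\theta_s(y)\}.\tag{8}$$

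This set has measure $w(y)$. It is disjoint from $T_s(y')$ whenever $d(y,y')>4Lr_s$.

**Anchors.** A label $u$ activates the features of its nearly nearest net points. For $f\in\Omega_s$, let

$$e_{s,f}(u)=\min_{y\in N_s:\ f\in T_s(y)}d(u,y)-d(u,N_s),\qquad \alpha_{s,f}(u)=\operatorname{clip}\Big(2-\frac{4e_{s,f}(u)}{r_s}\Big).\tag{9}$$

Here $\operatorname{clip}$ truncates to $[0,1]$, and an empty minimum is $\infty$.

Activations enter through a curve $\gamma:[0,1]\to L^2(0,\infty)$ with $\gamma(0)=0$. For $p=1$, take $\gamma(a)=\mathbf 1_{[0,a]}$. For $p=2$, take $\gamma(a)(\xi)=\sqrt2\,e^{-\xi/a^2}$. The anchors are

$$\psi_s(u)=r_s^{p/2}\big(\gamma(\alpha_{s,f}(u))\big)_{f\in\Omega_s},\qquad m_u=\big(\psi_s(u)-\psi_s(y_1)\big)_{s\in\mathbb Z}.\tag{10}$$

They lie in the Hilbert sum of the spaces $L^2(\Omega_s;L^2(0,\infty))$. Their span has dimension at most $K-1$, and a final rescaling gives Eq. (4).

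### 2.3 What the objective learns from these anchors

At finite compression, the optimal mean differs from $\bar m$ by a term that depends on the sampled softmax. The gates tolerate this term.

**Theorem 2.4** (Finite compression). *Fix a finite label metric and $k\ge1$. The following statements hold for every distribution and posterior covariance, and after any rescaling or rigid motion of the anchors.*

(a) Metric loss. *Let $p=1$ and $\beta_0>0$. There are anchors of distortion at most $C_0kK^{1/k}$ for which every mean-optimal model with $\beta\ge\beta_0$ satisfies $\mathcal R(\mu)\le C_0k\,\mathcal R^\star$. The constant $C_0$ depends only on $\beta_0$.*

(b) Squared loss. *Let $p=2$. For the anchors of Theorem 2.2, every mean-optimal model with $\beta\ge4\bar\Delta/\Delta$ satisfies $\mathcal R(\mu)\le Ck^2\mathcal R^\star$, with $C$ absolute.*

## 3 AN EXPLICIT INSTANCE

The constants in Theorem 2.2 are very large. If distortion is unrestricted, a simpler map gives a small one. Using the greedy order, put $\phi_1\equiv1$ and

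$$\phi_j(u)=\operatorname{clip}\Big(1+\frac{d(u,E_j)-d(u,y_j)}{\rho_j}\Big)\quad(j\ge2),\qquad m_u=\big(101^{j/2}\phi_j(u)\big)_{j=1}^K.\tag{11}$$

**Proposition 3.1.** *For every finite metric and $p=1$, the anchors of Eq. (11) satisfy $\Gamma(m)\le16$.*

The map is triangular, since $\phi_j$ vanishes on earlier labels and equals one at $y_j$. The growing weights turn nearest-anchor decoding into an approximate decision list, which selects the last label whose coordinate has conditional mean above $1/2$. The finest distinctions thus receive the largest weights, the reverse of what a distance-preserving map does.

## 4 CONCLUSION AND LIMITATIONS

**Conclusion.** Every finite label metric admits a declared geometry whose tied readout is within a constant factor of the Bayes risk in the strong-compression limit. In the worst case, this requires distortion polynomial in $K$. For budgets $A\ge\log^3K$, Eq. (6) gives the trade-off up to constants.

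**Limitations.** The results concern population risk. The constants of the general construction are not practical, and the explicit construction has an exponential range of coordinate scales. The lower bound requires strong compression and a geometry fixed before the distribution is chosen. We do not determine the trade-off for $A<\log^3K$, or the best constant at unrestricted distortion. Finally, the obstruction in Theorem 2.1 is proved only for tied readouts. With orthogonal anchors, an untied decoder recovers the label posterior from $\bar m$ and can apply the Bayes rule exactly.

## A APPENDIX

### A.1 Notation

| Symbol | Meaning |
|---|---|
| $u,v,y,z$ | labels |
| $\bar m$ | conditional-expectation anchor |
| $A,\ \Gamma$ | distortion and readout factor |
| $r_s,\ N_s,\ \ell(y)$ | scale, net and level |
| $w(y),\ T_s(y)$ | weight and feature set of a net point |
| $D_s(u,u')$ | $\lVert\psi_s(u)-\psi_s(u')\rVert^2$ |
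| $D(u,u')$ | $\sum_sD_s(u,u')$, the squared anchor distance before rescaling |

### A.2 Proofs and theoretical analysis

We condition on $X=x$ throughout and suppress $x$.

#### A.2.1 The optimal mean and the lower bound

At fixed covariance, the part of Eq. (2) that depends on $\mu$ is

$$\mathbb E\log\sum_y e^{\langle m_y,Z\rangle-\|m_y\|^2/2}-\langle\mu,\bar m\rangle+\frac\beta2\|\mu-\bar m\|^2.$$

This function is strongly convex. The gradient of its first term is the expected softmax average $\tilde m$ of the anchors. Its minimizer therefore satisfies

$$\mu=\bar m+\frac{\bar m-\tilde m}{\beta},\qquad \tilde m\in\operatorname{conv}\{m_y\},\qquad \|\mu-\bar m\|\le\frac{\bar\Delta}\beta.\tag{12}$$

For orthogonal anchors, this is Eq. (23) of Anonymous (2026).

**Proof of Theorem 2.1.** Friedman (2008) proves that, for each fixed $\delta>0$, a random 4-regular graph has all nontrivial adjacency eigenvalues at most $2\sqrt3+\delta$ in absolute value, with probability tending to one. Hence, for large $K$, there is a simple 4-regular graph on $K$ vertices whose walk matrix $P$ has norm at most $0.9$ on mean-zero vectors.

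Let $d$ be its graph metric and $\Lambda$ its diameter. Since $P^n(u,v)\ge1/K-0.9^n$, we have $\Lambda=O(\log K)$. A ball of radius $R=\lfloor\frac12\log_3K\rfloor$ contains at most $2\sqrt K\le K/4$ labels.

*Choice of posterior.* Translate the anchors so that their centroid is zero. All their norms are then at most $\bar\Delta$. Let $z$ be a label whose anchor has the smallest norm. Put $\kappa=\Lambda^{-p}\le1/2$, and let $n\ge1$ be least with

$$0.9^n\le\frac{\kappa\Delta}{16\bar\Delta}.$$

Eq. (1) gives $(\bar\Delta/\Delta)^2\le A\Lambda^p$, so $n=O(\log(A\log K))$.

Let $g_v=\sum_uP^n(v,u)m_u$. Applying the spectral bound to each coordinate gives $K^{-1}\sum_v\|g_v\|^2\le0.9^{2n}\bar\Delta^2$. By Markov's inequality, at least three quarters of the labels satisfy $\|g_v\|\le\kappa\Delta/8$. Choose such a $v$ outside $B(z,R)$, and give every input the label posterior

$$\eta=(1-\kappa)P^n(v,\cdot)+\kappa\,\delta_z.$$

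*The readout returns $z$.* Suppose $\mu=\bar m$, or the model is mean-optimal with $\beta\ge4\bar\Delta/(\kappa\Delta)$. The threshold in the theorem implies this last inequality. Since $\bar m=(1-\kappa)g_v+\kappa m_z$, Eq. (12) gives

$$\|\mu-\kappa m_z\|\le3\kappa\Delta/8.$$

Fix $y\ne z$ and put $h=\|m_y-m_z\|\ge\Delta$. The function $G(\xi)=\|\xi-m_y\|^2-\|\xi-m_z\|^2$ is affine and $2h$-Lipschitz, with $G(0)\ge0$ and $G(m_z)=h^2$. Thus

$$G(\mu)\ge\kappa h^2-\tfrac34\kappa\Delta h>0,$$

and $m_z$ is the unique nearest anchor.

*Risks.* The walk stays in $B(v,n)$. Predicting $v$ costs at most $n^p+\kappa\Lambda^p\le2n^p$. If $n\le R/2$, predicting $z$ costs at least $\frac12(R/2)^p$, so the ratio is at least $\frac14(R/(2n))^p$. If $n>R/2$, the same bound holds because the ratio is at least one. Finally, $\eta$ is not a point mass, so $\mathcal R^\star>0$. This proves Eq. (3). □

#### A.2.2 Local estimates and distortion

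The inner product $\langle\gamma(a),\gamma(a')\rangle$ equals $\min(a,a')$ for $p=1$, and $2a^2a'^2/(a^2+a'^2)$ for $p=2$. In the second case, the squared distance is $(a^2-a'^2)^2/(a^2+a'^2)$. Both curves therefore satisfy

$$\|\gamma(a)\|^2=a^p,\qquad 0\le\langle\gamma(a),\gamma(a')\rangle\le2\|\gamma(a)\|^2,\qquad\|\gamma(a)-\gamma(a')\|^2\le2|a-a'|^p.\tag{13}$$

Eq. (9) and the net properties give four facts.

- **(F1)** Each $\alpha_{s,f}$ is $(8/r_s)$-Lipschitz.
- **(F2)** The activation of $u$ equals one on $T_s(y)$ whenever $d(u,y)\le d(u,N_s)+r_s/4$. It vanishes outside the union of the sets $T_s(y)$ with $d(u,y)\le3r_s/2$.
- **(F3)** If $y\in N_s$ and $d(u,y)\le r_s/4$, the activation of $u$ is the indicator of $T_s(y)$. Hence $\psi_s(u)=\psi_s(y)$ and $\|\psi_s(y)\|^2=r_s^pw(y)$.
- **(F4)** If $d(u,u')>(4L+3)r_s$, then $\psi_s(u)$ and $\psi_s(u')$ have disjoint supports.

Fix a label $v$, and define

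$$W_s=N_s\cap B(v,2r_s),\qquad j(s)=\max_{y\in W_s}\ell(y),\qquad U_s=H_v(Lr_s/2),\qquad U'_s=H_v(5Lr_s/2).$$

The set $W_s$ is nonempty, and $K^{1/k}\ge U_s\ge U'_s\ge U_{s+1}\ge1$. Set $U_\infty=1$. Let $V_s$ be the measure of $\bigcup_{y\in W_s}T_s(y)$. Let $O_s$ be the measure of this union minus the measure of $\bigcap_{y\in W_s}T_s(y)$.

If $u\in B(v,r_s/2)$, then by (F2) its activation is one on the intersection and zero outside the union. With (F1) and Eq. (13), this gives

$$\|\psi_s(u)\|^2\le r_s^pV_s,\qquad D_s(u,u')\le128\,d(u,u')^p\,O_s\qquad\text{for }u,u'\in B(v,r_s/2).\tag{14}$$

**Lemma A.1** (One scale).

(a) *If $d(y,v)\le2r_{\ell(y)}$, then $w(y)\ge U_{\ell(y)+1}$.*

(b) *We have $V_s\le U_s$ and $O_s\le U_s-U_{j(s)+1}$.*

(c) *If $j(s)=s$, then $O_s\le2U_s/b$.*

*Proof.* Suppose $y$ has finite level $\ell$ and $d(y,v)\le2r_\ell$. For $r\in[3Lr_\ell,4Lr_\ell]$,

$$B(v,5Lr_\ell/2)\subseteq B(y,r)\subseteq B(v,Lr_{\ell+1}/2).$$

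Hence $U_{\ell+1}\le w(y)\le U'_\ell$. Since $w(y_1)=1$, part (a) follows. The extreme weights in $W_s$ also satisfy

$$U_{j(s)+1}\le w_{\min}\le w_{\max}\le U'_s.\tag{15}$$

*Padding.* This step follows Mendel & Naor (2007). Let $\theta$ be the probability that $c_\omega$ is constant on $B(v,6r_s)$. That event occurs whenever the first label of $B(v,\varrho+6r_s)$ lies in $B(v,\varrho-6r_s)$. Writing $\nu(r)=\log|B(v,r)|$, Jensen's inequality gives

$$-\log\theta\le\mathbb E\big[\nu(\varrho+6r_s)-\nu(\varrho-6r_s)\big]\le\frac{12}L\big[\nu(5Lr_s/2)-\nu(Lr_s/2)\big]=\frac1b\log\frac{U_s}{U'_s}.$$

For the second inequality, the two integrals over $\varrho$ cancel except on end intervals of length $12r_s$. Using $a^{1/b}-1\le(a-1)/b$ and Eq. (15), we obtain

$$w_{\max}(1/\theta-1)\le(U_s-U'_s)/b.\tag{16}$$

*Union and intersection.* Every $y\in W_s$ has $\theta_s(y)\ge\theta$. For fixed $\omega$, all padded points of $W_s$ have the same center, because their mutual distances are at most $4r_s$. Thus $V_s\le w_{\max}/\theta\le U_s$.

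On the event defining $\theta$, all points of $W_s$ are padded. The intersection therefore has measure at least $\theta w_{\min}$. Since $1-\theta\le1/\theta-1$, Eq. (16) gives

$$O_s\le\frac{w_{\max}}\theta-\theta w_{\min}\le\frac2b(U_s-U'_s)+w_{\max}-w_{\min}.\tag{17}$$

Together with Eq. (15), this proves (b).

If $j(s)=s$, all weights in $W_s$ are averages over the same interval $[3Lr_s,4Lr_s]$. Their integrands lie between $H_v(r+2r_s)$ and $H_v(r-2r_s)$. Cancelling the common part of these two integrals gives

$$w_{\max}-w_{\min}\le(4/L)U'_s\le U'_s/b.$$

Substituting in Eq. (17) proves (c). □

**Lemma A.2** (All coarser scales). *If $u,u'\in B(v,r_s/8)$, then*

$$\sum_{i\ge s}D_i(u,u')\le128\,d(u,u')^p\,U_s.$$

*Proof.* Start at $i=s$. By Eq. (14) and Lemma A.1(b), scale $i$ contributes at most $128\,d(u,u')^p(U_i-U_{j(i)+1})$.

Choose $y\in W_i$ of level $j(i)$. Both $u$ and $u'$ are within $3r_i$ of $y$. By (F3), all scales $i'$ with $i<i'\le j(i)$ contribute zero. If $j(i)=\infty$, stop. Otherwise repeat the argument at scale $j(i)+1$. The resulting bounds telescope. □

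**Lemma A.3** (Distortion). *For all labels $u,u'$,*

$$(5bL)^{-p}\,d(u,u')^p\le D(u,u')\le384\,K^{1/k}d(u,u')^p.$$

*Proof.* Let $\delta=d(u,u')>0$, and take $s$ least with $r_s\ge8\delta$. Lemma A.2 with $v=u$ bounds the scales $i\ge s$ by $128K^{1/k}\delta^p$.

Eq. (14) and Lemma A.1(b), centered at each label in turn, give $\|\psi_i(\cdot)\|^2\le r_i^pK^{1/k}$. Inner products are nonnegative, so the scales $i<s$ contribute at most

$$2K^{1/k}\sum_{i<s}r_i^p\le4K^{1/k}(8\delta)^p\le256K^{1/k}\delta^p.$$

This also shows that Eq. (10) is square-summable.

For the lower bound, take $i$ greatest with $(4L+3)r_i<\delta$. Then $r_i\ge\delta/(5bL)$. By (F4), (F2) and $w\ge1$, we have $D_i(u,u')\ge\|\psi_i(u)\|^2\ge r_i^p$. □

#### A.2.3 Gates

**Lemma A.4** (Gate lemma). *There are constants $C_1,C_2$, depending only on $\varepsilon$, with the following property. For every label $v$ and every $t>0$, there is a label $y$ such that each $z$ with $d(z,v)\ge C_1kt$ satisfies $d(z,y)\ge d(z,v)/2$ and*

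$$\langle m_u-m_y,\,m_z-m_y\rangle\le\|m_z-m_y\|^2\cdot\begin{cases}\varepsilon,&d(u,v)\le t,\\[2pt] C_2\,(d(u,v)/t)^p,&d(u,v)>t.\end{cases}\tag{18}$$

*Proof.* Let $s$ be least with $r_s\ge8t$, and set $C_1=480b^4$. Then $d(z,v)\ge5Lr_{s+2}$. We will choose $y\in B(v,2r_{s+1})$ independently of $z$, which gives the distance claim. Write

$$h^2=D(z,y),\qquad J_i=\langle\psi_i(u)-\psi_i(y),\,\psi_i(z)-\psi_i(y)\rangle.$$

First let $u\in B(v,t)$. For $i\le s+2$, (F4) makes $\psi_i(z)$ orthogonal to both $\psi_i(u)$ and $\psi_i(y)$. Therefore

$$J_i=\|\psi_i(y)\|^2-\langle\psi_i(u),\psi_i(y)\rangle\le\|\psi_i(y)\|^2\le h^2\qquad(i\le s+2).\tag{19}$$

*Case 1: for some $j\in\{s+1,s+2\}$, the net $N_j$ meets $B(v,2r_{j-1})$.* Choose $y$ in this intersection. Eq. (19) and (F3) give $h^2\ge r_j^pw(y)$ and

$$\sum_{i<j}J_i\le2r_{j-1}^pw(y)\le2h^2/b.$$

We have $d(u,y)\le3r_{j-1}$, so (F3) gives $D_i(u,y)=0$ for $j\le i\le\ell(y)$. If $\ell(y)$ is finite, apply Lemma A.2 from scale $\ell(y)+1$, followed by Lemma A.1(a). In either case,

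$$\sum_{i\ge j}D_i(u,y)\le128\cdot9\,r_{j-1}^pw(y)\le1152\,h^2/b.$$

By Cauchy–Schwarz, $\sum_{i\ge j}J_i\le h^2\sqrt{1152/b}$.

*Case 2: there is no such $j$.* Let $y$ be a point of $N_s$ nearest to $v$. Then $d(y,v)\le r_s$, and the case assumption gives $\ell(y)=s$ and $j(s+1)=s+1$.

A point of $N_{s+1}$ nearest to $y$ lies in $W_{s+1}$. It therefore has level $s+1$ and, by Lemma A.1(a), weight at least $U_{s+2}$. Eq. (19) and (F2) now give two bounds:

$$h^2\ge r_s^pw(y),\qquad h^2\ge r_{s+1}^pU_{s+2}.\tag{20}$$

As in Case 1, $\sum_{i<s}J_i\le2h^2/b$. Next, $d(u,y)\le d(u,N_s)+2t$, so (F2) shows that $u$ has activation one on $T_s(y)$. Thus $J_s=0$ by Eq. (19).

For the coarser scales, use $d(u,y)\le2r_s$. Eq. (14), Lemma A.1(c), the inequality $U_{s+1}\le w(y)$ and the first bound in Eq. (20) give

$$D_{s+1}(u,y)\le512\,r_s^p\cdot2U_{s+1}/b\le1024\,h^2/b.$$

Lemma A.2 and the second bound in Eq. (20) give

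$$\sum_{i\ge s+2}D_i(u,y)\le512\,r_s^pU_{s+2}\le512\,h^2/b.$$

By Cauchy–Schwarz, $\sum_{i>s}J_i\le h^2\sqrt{1536/b}$.

In both cases, $\sum_iJ_i\le(2/b+40/\sqrt b)h^2\le\varepsilon h^2$. This proves the first line of Eq. (18).

*Labels outside the ball.* In both cases, the chosen $y$ satisfies

$$d(y,v)\le\min\{16b^2t,\ 2r_{\ell(y)}\},\qquad h^2\ge t^pw(y).$$

Moreover, $\|\psi_i(y)\|^2\le r_i^pw(y)$ at every scale. For $i\le\ell(y)$ this is (F3). For $i>\ell(y)$ it follows from Eq. (14) and $V_i\le U_i\le w(y)$.

Let $d(u,v)>t$, and take $\sigma$ least with $r_\sigma\ge8\max\{d(u,v),d(y,v)\}$. Then $r_\sigma\le128b^3d(u,v)$. For $i<\sigma$, Eq. (13) gives

$$J_i\le\langle\psi_i(u),\psi_i(z)\rangle+\|\psi_i(y)\|^2\le2\|\psi_i(z)\|^2+\|\psi_i(y)\|^2\le4D_i(z,y)+5r_i^pw(y).$$

For $i\ge\sigma$, use $J_i\le D_i(u,y)+D_i(z,y)$. Since $d(u,y)\le r_\sigma/4$, (F3) gives $D_i(u,y)=0$ for $\sigma\le i\le\ell(y)$. Lemma A.2, applied from scale $\max\{\sigma,\ell(y)+1\}$, bounds the sum of any remaining terms $D_i(u,y)$ by $32r_\sigma^pw(y)$. Altogether,

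$$\sum_iJ_i\le4h^2+37r_\sigma^pw(y)\le\big(4+37(128b^3)^2\big)\Big(\frac{d(u,v)}t\Big)^ph^2.$$

This proves the second line of Eq. (18). □

#### A.2.4 Prediction guarantees

Let $v$ be a Bayes label, with conditional risk $R_v=\mathbb E\,d(v,Y)^p$. Take any $t>0$ with $t^p>C_2R_v/\varepsilon$, and let $y$ be the gate from Lemma A.4. Call $z$ *far* if $d(z,v)\ge C_1kt$. For a far label, put $h=\|m_z-m_y\|>0$. Averaging Eq. (18) over $u=Y$ gives

$$\langle\bar m-m_y,\,m_z-m_y\rangle\le2\varepsilon h^2.\tag{21}$$

On the other hand, $m_z$ can be a nearest anchor to $\mu$ only if

$$\langle\mu-m_y,\,m_z-m_y\rangle\ge h^2/2.\tag{22}$$

Both statements remain valid after rescaling or rigidly moving the anchors. We also use

$$\mathbb E\,d(z,Y)^p\le2d(z,v)^p+2R_v.\tag{23}$$

**Proof of Theorem 2.2.** Take $\varepsilon=1/10$ and multiply the anchors by $(5bL)^{p/2}$. Lemma A.3 gives Eq. (4).

Let $z$ be the prediction at $\mu$. If $z$ is far, Eqs. (21) and (22) imply $\|\mu-\bar m\|\ge0.3h$. Also, $h^2\ge d(z,y)^p\ge d(z,v)^p/4$. Whether or not $z$ is far, we therefore have

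$$d(z,v)^p\le(C_1kt)^p+45\|\mu-\bar m\|^2.$$

Let $t^p$ decrease to $C_2R_v/\varepsilon$, apply Eq. (23), and average over $X$. This proves Eq. (5). □

**Proof of Corollary 2.3.** For $A\ge\log^3K$, we have $\log(A\log K)\le2\log A$. Theorem 2.1 and $\Gamma\ge1$ then give the lower bound.

For the upper bound, take $k=\max\{1,4\log K/\log A\}$. Then $K^{1/k}\le A^{1/4}$, and for large $K$ also $k^p\le\log^2K\le A^{2/3}$. The distortion in Eq. (4) is thus at most $CA^{11/12}\le A$, and $\Gamma(m)\le Ck^p$. □

**Proof of Theorem 2.4.** It suffices to show that no far label satisfies Eq. (22). Letting $t$ decrease and applying Eq. (23) then gives the risk bounds.

(a) Take $\varepsilon=\min\{1/10,\ \beta_0/(5+5\beta_0)\}$. Lemma A.3 gives the distortion bound. For $p=1$, each $\psi_s(u)$ is $\sqrt{r_s}$ times an indicator function. Any three indicator functions satisfy $(I_u-I_y)(I_z-I_y)\ge0$ pointwise. Hence $\langle m_u-m_y,m_z-m_y\rangle\ge0$ for every $u$, and the same holds with the convex combination $\tilde m$ in place of $m_u$. By Eq. (12),

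$$\mu-m_y=(1+1/\beta)(\bar m-m_y)-(\tilde m-m_y)/\beta.$$

The left side of Eq. (22) is therefore at most $(1+1/\beta_0)\,2\varepsilon h^2\le2h^2/5$.

(b) Eq. (12) gives $\|\mu-\bar m\|\le\Delta/4\le h/4$. By Eq. (21) with $\varepsilon=1/10$, the left side of Eq. (22) is at most $h^2/5+h^2/4<h^2/2$. □

**Proof of Proposition 3.1.** Write $\bar\phi_j=\mathbb E\phi_j(Y)$ and $R_u=\mathbb E\,d(u,Y)$. The readout minimizes

$$G(i)=\|m_{y_i}-\bar m\|^2-\|\bar m\|^2=\sum_{j\le i}101^j\,\phi_j(y_i)\big(\phi_j(y_i)-2\bar\phi_j\big).$$

Each coefficient of $101^j$ lies in $[-1,1]$, and $\phi_i(y_i)=1$. Consequently,

$$\big|G(i)-101^i(1-2\bar\phi_i)\big|\le\frac{101^i}{100},\qquad G(i')\ge-\frac{101^i}{100}\quad(i'<i).\tag{24}$$

*A good label beats all earlier labels.* Let $v$ be a Bayes label and take $t>R_v$. The labels with $\rho_j>4.1t$ form a prefix of the greedy order. Let $y_i$ be the one nearest to $v$. Then $d(v,y_i)\le4.1t$, so $R_{y_i}\le5.1t$.

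If $i\ge2$, then $d(v,y_i)\le d(v,E_i)$, which gives $\phi_i(u)\ge1-2d(u,v)/\rho_i$. Hence $1-2\bar\phi_i\le-1/41$, and this also holds for $i=1$. By Eq. (24), $G(i)<-101^i/100$. Every minimizer $l$ therefore satisfies $l\ge i$ and $G(l)<0$. The latter forces $\bar\phi_l>0.495$.

*Any later winner is also good.* If $l=i$, the risk is at most $5.1t$. Otherwise put $\delta=d(y_i,y_l)\ge\rho_l$. Since $y_i\in E_l$,

$$\phi_l(u)\le1+\frac{d(u,y_i)-d(u,y_l)}{\delta}.$$

Indeed, the right side is always nonnegative. It is at least one when the numerator is nonnegative. When the numerator is negative, replacing $\rho_l$ by $\delta$ only increases it.

Taking expectations, and using $\delta\le R_{y_i}+R_{y_l}$, gives

$$R_{y_l}-R_{y_i}<0.505\,\delta\le0.505\,(R_{y_l}+R_{y_i}).$$

Thus $R_{y_l}\le(1.505/0.495)\cdot5.1t<16t$. Let $t$ decrease to $R_v$ and average over $X$. □

### A.3 Related work

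**Tied readouts and geometric priors.** Fischer (2020) reuses the label-conditional reference as a classifier. Anonymous (2026) declares its geometry and identifies the conditional-expectation anchor as the strong-compression limit. The objective and the stationarity calculation in Eq. (12) come from that paper. Its Bayes-optimality results concern orthogonal frames and isometric axes.

**Label embeddings.** Weinberger & Chapelle (2008) and Sainte Fare Garnot & Landrieu (2021) fit prototypes to class costs. Zhang & Scott (2025) analyze regression followed by nearest-anchor decoding, and bound excess zero–one risk through coherence. Nueve et al. (2024) study when low-dimensional embeddings recover the mode. Struminsky et al. (2018) give calibration bounds for inconsistent quadratic surrogates. Ciliberto et al. (2016) obtain consistency for general losses with a decoder that uses the loss. Here the decoder is fixed as the nearest-anchor rule, and the guarantee is multiplicative and uniform over finite metrics.

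**Metric embeddings.** Transferring median guarantees through an embedding, with a loss governed by its distortion, is standard; see Carmel & Krauthgamer (2025) for a recent use. For $p=1$, our $D$ is an $L_1$ metric, so Theorem 2.2 has a purely metric form. Every $K$-point metric embeds in $L_1$ with distortion $O(kK^{1/k})$ so that, for every distribution, each medoid of the image is an $O(k)$-approximate medoid of the original. Trade-offs between $k$ and $K^{1/k}$ are familiar for dimension and storage (Matoušek, 1996; Thorup & Zwick, 2005). In those results distortion is the error, whereas here it is the resource.

**Techniques.** The greedy order is due to Gonzalez (1985), the random partition to Calinescu et al. (2001), and its padding estimate to Mendel & Naor (2007). Telescoping over ball volumes follows Fakcharoenphol et al. (2004) and is related to the measured descent of Krauthgamer et al. (2005). Expander lower bounds for embeddings go back to Linial et al. (1995). To our knowledge, the gate construction, the constant-factor tied readout and the trade-off in Eq. (6) are new.
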